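# Jump Imitation: A Tight Black-Box Transfer from Piecewise Stationary to Drifting Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a bandit algorithm designed only for abrupt changes also works, unmodified, under gradual drift, and we determine how well. Suppose an algorithm has dynamic regret $C\sqrt{NT}$ on all environments with $N$ stationary segments. Then it has regret $\tilde{\mathcal O}(C\sqrt T+CV^{2/5}T^{7/10})$ whenever the parameter drifts a total distance $V$ away from the boundary of the parameter set. Nothing else is assumed about the algorithm. The transfer adds no dimension factor and covers parametric, kernelized and contextual bandits as well as episodic reinforcement learning. The exponents are exact: a prior-free algorithm can be order-optimal under piecewise stationarity and still suffer this regret on a linear drift. We also determine how the rate improves with the confidence of the original guarantee, down to the minimax rate $V^{1/3}T^{2/3}$. The proof shows that no adaptive agent can reliably distinguish drift from a random environment with $\tilde{\mathcal O}(V^{4/5}T^{2/5})$ abrupt changes.

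## 1. Introduction

Bandit algorithms are usually deployed in environments that change, and the designer rarely knows how they will change. We consider the following general problem. A parameter set $\Theta$ lies in a real normed space, and a path $\theta_1,\dots,\theta_T\in\Theta$ is fixed in advance, with $T\ge2$. In round $t$ the agent selects an action $A_t\in\mathcal A$ and observes $Y_t\sim P_{\theta_t,A_t}$. The mean reward of action $a$ under $\theta$ is $f_\theta(a)\in[0,1]$. Performance is measured by the dynamic regret

$$
\mathrm{Reg}:=\sum_{t=1}^T\Big(\sup_{a}f_{\theta_t}(a)-f_{\theta_t}(A_t)\Big),\qquad R_T:=\mathbb E[\mathrm{Reg}].
$$

This includes multi-armed bandits (MABs), linear bandits (LBs), generalized linear bandits (GLBs) and kernelized bandits (KBs). Taking actions to be policies also gives contextual bandits (CBs) and episodic reinforcement learning.

Two models of change dominate the literature. A *piecewise stationary* (PS) path consists of at most $N$ constant segments. A *$V$-drifting* path satisfies

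$$
\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|\le V .
$$

For MABs, the minimax rates are $\sqrt{NT}$ and $\sqrt T+V^{1/3}T^{2/3}$, up to logarithms and the number of arms (Auer et al., 2002; Besbes et al., 2014).

Drift guarantees have been obtained by requiring more of an algorithm than a PS guarantee. One route starts from adversarial regret bounds (Besbes et al., 2014). A second assumes robustness to near-stationarity (Wei & Luo, 2021) or to misspecification (Hu et al., 2026). A third analyzes the tests of one specific algorithm under drift (Chen et al., 2019; Suk & Kpotufe, 2022; Hong et al., 2023). A PS guarantee alone appears useless here, because a drifting path can have $T$ segments. Replacing the path by a nearby staircase does not immediately help, since this also changes the algorithm's data and hence its actions.

The closest work is that of Gerogiannis et al. (2026a;b). They observe that their PS method, Detection Augmented Learning (DAL), performs well under drift without any adjustment. They hypothesize that slow drift is absorbed by the noise, suggest that good PS algorithms extend to drifting environments, and leave guarantees open. This raises a question about all algorithms at once: *what does a PS guarantee, by itself, imply under drift?*

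**Contributions.** We answer this question up to logarithmic factors.

- Every interior $V$-drifting path is statistically indistinguishable from a random PS path with $\tilde{\mathcal O}(1+V^{4/5}T^{2/5})$ segments, for all adaptive agents simultaneously (Theorem 3.5).
- Every algorithm with PS regret $C\sqrt{NT}$ therefore has drift regret $\tilde{\mathcal O}(C\sqrt T+CV^{2/5}T^{7/10})$, with no wrapper, restart or retuning (Theorem 3.7). To our knowledge, this is the first drift guarantee for an arbitrary unmodified PS algorithm.
- This rate cannot be improved, even with two arms (Theorem 3.9). Thus PS-optimality does not imply drift-optimality, but for constant $V$ it misses by only $T^{1/30}$.
- We find the exact dependence on the noise level and on the confidence of the PS guarantee. We also show that the exponent becomes $3/4$ without the interior condition (Proposition 3.11).

## 2. The Jump Imitation Framework

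Jump imitation replaces the environment and leaves the agent alone. It is a device of the analysis, so the agent never runs it. It has three components, and Algorithm 1 gives the construction.

**Blocks.** Given an integer $n$, we cut the horizon into at most $2n$ blocks. Each has at most $m=\lceil T/n\rceil$ rounds, and the parameter travels at most $r=V/n$ inside it.

**Unbiased Jump.** Within a block, we replace all the small moves by at most one jump of length $r$. Its time and direction are random, and they are chosen so that the expected imitation equals the true parameter in every round.

**Transfer.** The signal-to-noise ratio of the drift within a block is about $\kappa=mr^2$. Informally, a deterministic staircase differs from the true path by a divergence of order $\kappa$ per block. The unbiased jump cancels the first-order term and leaves only $\kappa^2$. The total $n\kappa^2\approx V^4T^2/n^5$ is small once $n\approx V^{4/5}T^{2/5}$. Any guarantee on the imitation then holds on the true path.

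> **Algorithm 1: Jump Imitation**
>
> **Input:** a $V$-drifting path $\theta_{1:T}$ and an integer $n<T$. Set $m=\lceil T/n\rceil$, $r=V/n$ and $d_t=\theta_{t+1}-\theta_t$.
>
> 1. From left to right, cut $\{1,\dots,T\}$ into maximal blocks $\{t_0,\dots,t_1\}$ with at most $m$ rounds and $\sum_{t=t_0}^{t_1-1}\|d_t\|\le r$.
> 2. Independently in each block, draw $\tau=t$ with probability $\|d_t\|/r$ for $t_0\le t<t_1$. With the remaining probability, set $\tau=t_1$.
> 3. In that block, set $\vartheta_t=\theta_{t_0}$ for $t\le\tau$, and $\vartheta_t=\theta_{t_0}+r\,d_\tau/\|d_\tau\|$ for $t>\tau$.

Sampling one increment in proportion to its norm is Maurey's empirical method (Pisier, 1981). Wang et al. (2026) use unbiased, infrequently changing *comparator* sequences in online convex optimization. There the learner's data stay the same, whereas here the law of the data is what must be controlled. Hiding a signal by mixing is classical in nonparametric testing (Ingster & Suslina, 2003). We need a version that holds under adaptive sampling and with high probability.

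## 3. Theoretical Insights

### 3.1 On Absorbing Drift into Noise

Noise can hide drift only if the observation law depends smoothly on the parameter. The following property makes this precise.

**Property 3.1 ($K$-regularity).** For all $\theta,\theta'\in\Theta$ and $a\in\mathcal A$, we have $|f_\theta(a)-f_{\theta'}(a)|\le K\|\theta-\theta'\|$. Moreover, for each $\theta$, $a$ and $p\ge2$, there is a linear map $h\mapsto s(h)\in L^p(P_{\theta,a})$ with the following property. If $\theta+h\in\Theta$ and $K\sqrt p\,\|h\|\le1$, then $\Lambda_h:=dP_{\theta+h,a}/dP_{\theta,a}$ exists and

$$
\|\Lambda_h-1\|_p\le K\sqrt p\,\|h\|,\qquad \|\Lambda_h-1-s(h)\|_p\le K^2p\,\|h\|^2 .
$$

The usual models satisfy it with a constant that does not depend on the dimension. All proofs are in the Appendix.

**Proposition 3.2.**

(a) *Let $Y\sim\mathcal N(f_\theta(a),\sigma^2)$ with $0<\sigma\le1$ and $f_\theta(a)=\mu(\ell_a(\theta))$. Suppose each $\ell_a$ is a linear functional of norm at most one, and $|\mu'|,|\mu''|\le1$ on $\mathbb R$. Then Property 3.1 holds with $K=2/\sigma$.*

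(b) *Let $Y$ consist of $D$ successive draws from softmax distributions on finite sets. Suppose each logit is a linear functional of $\theta$ of norm at most one, which may depend on $a$ and on earlier draws. Suppose the reward is a $[0,1]$-valued function of $(a,Y)$. Then Property 3.1 holds with $K=4D$.*

Part (a) covers Gaussian MABs, LBs, GLBs and KBs. Part (b) covers logistic bandits, with no dependence on the smallest slope of the link. It also covers Bernoulli CBs with a drifting distribution on finitely many contexts, and tabular episodic reinforcement learning, with drift measured in the logits.

The imitation may leave the true path slightly, so it needs some room.

**Assumption 3.3 (Margin).** For some $\rho>0$, the set $\Theta$ contains the closed ball of radius $\rho$ around every $\theta_t$.

**Definition 3.4.** For $V>0$ and an integer $H\ge1$, let

$$
M:=\Big(\frac{K^4V^4T^2}{H}\Big)^{1/5},\qquad n:=\Big\lceil\max\big\{H,\;V/\rho,\;18M\log_2T\big\}\Big\rceil .
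$$

The integer $H$ is a confidence parameter. For expected regret, only $H=1$ is needed.

**Theorem 3.5 (Imitation).** *Suppose Property 3.1 holds, and let $\theta_{1:T}$ be a $V$-drifting path satisfying Assumption 3.3. There is a random path $\vartheta_{1:T}$ in $\Theta$, drawn in advance and independently of the agent, such that:*

(a) *it always has at most $4n$ segments, and $\|\vartheta_t-\theta_t\|\le2V/n$ for all $t$;*

(b) *for every policy, the laws $\mathbb P$ and $\mathbb Q$ of the history under $\theta_{1:T}$ and under the random path satisfy*

$$
\mathbb E_{\mathbb P}[Z]\le2^H\,\mathbb E_{\mathbb Q}[Z]+H/T^2
$$

*for every $[0,1]$-valued function $Z$ of the history. If $H=1$, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $1/8$.*

Part (b) applies to any bounded statistic of the history, such as the number of action switches. We now apply it to regret.

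### 3.2 On Regret in Drifting Environments

**Definition 3.6.** Let $C\ge1$. A policy is *$C$-adaptive* if $R_T\le C\sqrt{NT}$ for every $N$ and every path in $\Theta$ with at most $N$ segments. It is *$(C,H,\delta)$-adaptive* if, on every such path, $\mathrm{Reg}\le C\sqrt{(N+H)T}$ with probability at least $1-\delta$.

**Theorem 3.7 (Transfer).** *Under the conditions of Theorem 3.5, the following hold on the drifting path.*

(a) *Take $H=1$. If a policy has expected regret at most $\Phi$ on all paths with at most $4n$ segments, then $R_T\le2\Phi+8\sqrt{nT}+1$. In particular, every $C$-adaptive policy satisfies*

$$
R_T=\mathcal O\Big(C\sqrt{\log T}\,(KV)^{2/5}T^{7/10}+C\sqrt{(1+V/\rho)\,T}\Big),
$$

*with an absolute implied constant.*

(b) *Every $(C,H,\delta)$-adaptive policy has $\mathrm{Reg}\le(3C+4)\sqrt{nT}$ with probability at least $1-2^H\delta-H/T^2$.*

A vanishing margin suffices in part (a). If $\rho\ge T^{-1/4}/K$, then $V/\rho\le M$ throughout the nontrivial range $M\le T$.

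To interpret the rate, let $n_*=(K^2V^2T)^{1/3}$. This is the number of pieces into which the noise lets an agent resolve a steady drift, and the minimax drift rate corresponds to $\sqrt{n_*T}$. Since $M=n_*^{6/5}H^{-1/5}$, a drift with $n_*$ resolvable pieces is charged as $n_*^{6/5}$ abrupt changes. If the PS guarantee fails with probability at most $4^{-H}$ for $H\asymp n_*$, the charge falls to $n_*$ up to a logarithm, and the minimax exponents follow.

**Table 1.** Leading term of the drift regret implied by a PS guarantee, up to logarithms. Section 3.3 gives the matching lower bounds.

| PS guarantee | Drifting path | Drift regret |
|---|---|---|
| In expectation | Arbitrary | $C(KV)^{1/2}T^{3/4}$ |
| In expectation | Interior | $C(KV)^{2/5}T^{7/10}$ |
| Failure probability $\mathcal O(4^{-H})$, $\log_2T\le H\lesssim n_*$ | Interior | $CH^{-1/10}(KV)^{2/5}T^{7/10}$ |
| The same, with $H\asymp n_*$ | Interior | $C(KV)^{1/3}T^{2/3}$ |

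**Comparison with Existing Rates.** For $V<T^{1/3}$, the term $V^{2/5}T^{7/10}$ is smaller than the $V^{1/4}T^{3/4}$ guarantee of weighted UCB for LBs, which is tuned with knowledge of $V$ (Wang et al., 2023). For constant $V$, it is also smaller than the $T^{3/4}$ cost of Bandit-over-Bandit tuning (Cheung et al., 2022). It is larger than the $V^{1/3}T^{2/3}$ attained by the best purpose-built methods. The next subsection shows that this gap is unavoidable.

**Remark 3.8.** The PS guarantee must cover arbitrarily small and closely spaced changes, as that of AdSwitch does (Auer et al., 2019). The published guarantees for DAL and for GLR-klUCB (Besson et al., 2022) assume detectable, separated changes. The imitation violates these assumptions, so those guarantees cannot be used in Theorem 3.7.

### 3.3 On Tightness

An algorithm may safely spend $\sqrt{\hat NT}$ rounds on forced exploration if $\hat N$ is a valid lower confidence bound on the number of segments. We construct such a bound that reaches order $M$ under drift.

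A vector $w$ has at least $\|w\|_1^2/\|w\|_2^2$ nonzero entries. We apply this to the vector of local mean increments, bounding the numerator from below and the denominator from above. This certifies many changes even when no single one is detectable. The ratio is the numerical sparsity of Lopes (2013). Lower confidence bounds on the number of change-points also appear in Frick et al. (2014).

In this subsection the model is the two-armed Gaussian bandit with variance $\sigma^2\le1$, the sup norm and $K=2/\sigma$. Unless stated otherwise, $\Theta=[0,1]^2$.

> **Algorithm 2: Count, Then Explore**
>
> **Input:** a policy $\pi$, and $C,H,\sigma,T$. Set $x=3H$.
>
> 1. During the first $2\lfloor T/4\rfloor$ rounds, run $\pi$ on the odd rounds. On each even round, repeat the last action and store the reward as a *probe*, which $\pi$ does not see.
> 2. For each integer $1\le m\le T/24$, let $J=\lfloor T/(24m)\rfloor$. Split the first $6mJ$ probes into $J$ consecutive windows of $6m$ probes. A window is *usable* if its first and last thirds each contain at least $m$ probes of arm 1.
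> 3. For each usable window $j$, sum the earliest $m$ probes of arm 1 in its last third, subtract the corresponding sum for its first third, and divide by $\sigma\sqrt{2m}$. Call the result $W_j$.
> 4. For the sign patterns $e_j\equiv1$ and $e_j=(-1)^{j-1}$, summing over usable windows, set
> $$a=\Big(\sum_je_jW_j-\sqrt{2Jx}\Big)_+,\qquad b=2\Big(\sum_j(W_j^2-1)\Big)_++4\sqrt{Jx}+8x .$$
> Let $\hat N$ be the largest value of $a^2/b$ over all $m$ and both patterns, or $0$ if $T<24$.
> 5. Resume $\pi$, but spend the final $\lfloor\min\{T/2,\,C\sqrt{\hat NT}\}\rfloor$ rounds alternating between the arms, starting with arm 2.

Algorithm 2 uses neither $N$ nor $V$. Below, $c>0$ is an absolute constant and $c_0=10^7$. We have not optimized constants.

**Theorem 3.9 (Tightness).** *Let $H\ge\log_2T$, and let $\pi'$ be Algorithm 2 with input $\pi$.*

(a) *If $\pi$ is $C$-adaptive, then $\pi'$ is $5C$-adaptive. If $\pi$ is $(C,H,\delta)$-adaptive, then $\pi'$ is $(4C,H,\delta+4^{-H})$-adaptive.*

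(b) *For every $V$ with $c_0H\le M\le T/c_0$, there is a path with margin $1/4$ that moves by $V/T$ per round, on which*

$$
\mathrm{Reg}(\pi')\ge c\min\big\{T,\;CH^{-1/10}(KV)^{2/5}T^{7/10}\big\}
$$

*with probability at least $1-4^{-H}$. The optimal arm never changes. If $V\le1/4$, the path can be taken linear in $t$.*

Taking $\pi$ to be AdSwitch identifies the exact exponents.

**Corollary 3.10.** *Let $\sigma=1$ and $V=T^\gamma$ with fixed $-1/2<\gamma<3/4$. Let $C$ be a sufficiently large constant multiple of $\sqrt{\log T}$. The supremum of $R_T$ over all $C$-adaptive policies and all $V$-drifting paths with margin $1/4$ is*

$$
\tilde\Theta\big(V^{2/5}T^{7/10}\big).
$$

Finally, the margin cannot simply be dropped.

**Proposition 3.11.**

(a) *Under Property 3.1 alone, every $C$-adaptive policy has $R_T=\mathcal O\big(C\sqrt T+C\sqrt{\log T}\,(KV)^{1/2}T^{3/4}\big)$ on every $V$-drifting path.*

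(b) *Let $\sigma=1$ and $\Delta=1200\sqrt{\lceil\log_2T\rceil/T}\le1/2$, and take $\Theta=[\frac12,\frac12+\Delta]\times[0,1]$. From any $C$-adaptive policy one can build a $5C$-adaptive policy with the following property. For every $V\in[2\Delta,\Delta T/12]$, some $V$-drifting path gives*

$$
R_T\ge c\min\big\{T,\;CV^{1/2}T^{3/4}(\log T)^{-1/4}\big\}.
$$

## 4. Summary and Outlook

Noise does absorb drift: an interior drifting path cannot be reliably distinguished from a random path with about $V^{4/5}T^{2/5}$ abrupt changes. Every algorithm with an unconditional $\sqrt{NT}$ guarantee therefore inherits the drift rate $V^{2/5}T^{7/10}$, and no better rate follows from that guarantee. Higher confidence closes the remaining gap to the minimax rate, at the speed shown in Table 1.

Three questions remain. Our theorem treats random-walk drift path by path, and averaging over the walk may give a better rate. Paths that react to the agent are not covered. Finally, guarantees that assume detectable changes, including that of DAL, need a different argument.

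## Appendix A. Theoretical Results

### A.1 Auxiliary Inequalities

We use three known inequalities.

**(I1)** (Rio, 2009, Proposition 2.1.) If $p\ge2$, $X,Z\in L^p$ and $\mathbb E[Z\mid X]=0$, then

$$
\|X+Z\|_p^2\le\|X\|_p^2+(p-1)\|Z\|_p^2 .
$$

Hence martingale differences satisfy $\|\sum_iZ_i\|_p^2\le p\sum_i\|Z_i\|_p^2$.

**(I2)** (Gaussian hypercontractivity; Janson, 1997, Chapter 5.) For $Z\sim\mathcal N(0,1)$ and $p\ge2$, the Hermite polynomials satisfy $\|\mathrm{He}_j(Z)\|_p\le(p-1)^{j/2}\sqrt{j!}$.

**(I3)** (Birgé, 2001, Lemma 8.1.) Let $W_j\sim\mathcal N(w_j,1)$, $j\le k$, be independent, and let $\lambda=\sum_jw_j^2$. For $x>0$, with probability at least $1-2e^{-x}$,

$$
-2\sqrt{(k+2\lambda)x}\;\le\;\sum_j(W_j^2-1)-\lambda\;\le\;2\sqrt{(k+2\lambda)x}+2x .
$$

The next lemma is a scalar form of an argument of Huang et al. (2022).

**Lemma A.1.** *Let $U_1,\dots,U_k$ be martingale differences whose conditional $L^p$ norms, given the past, are at most $u$. If $pku^2\le1$, then*

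$$
\Big\|\prod_{i=1}^k(1+U_i)-1\Big\|_p\le\sqrt{2pk}\;u .
$$

*Proof.* Let $G_i=\prod_{l\le i}(1+U_l)$. The increment $G_{i-1}U_i$ is a martingale difference with norm at most $u\|G_{i-1}\|_p$. By (I1) and induction, $\|G_i\|_p^2\le(1+pu^2)^i$. Applying (I1) again,

$$
\|G_k-1\|_p^2\le pu^2\sum_{i=0}^{k-1}(1+pu^2)^i=(1+pu^2)^k-1\le2pku^2 .
$$

The last step uses $e^y-1\le2y$ on $[0,1]$. ∎

### A.2 Proof of Proposition 3.2

**(a)** The mean is 1-Lipschitz, and $K\ge1$. Let

$$
Z=\frac{Y-f_\theta(a)}{\sigma},\qquad z=\frac{f_{\theta+h}(a)-f_\theta(a)}{\sigma},\qquad y=\frac{\sqrt p\,\|h\|}{\sigma}\le\frac12 .
$$

Then $\sqrt p\,|z|\le y$, and

$$
\Lambda_h=e^{zZ-z^2/2}=\sum_{j\ge0}\frac{z^j}{j!}\mathrm{He}_j(Z).
$$

By (I2), the $j$-th term has $L^p$ norm at most $y^j$. Hence $\|\Lambda_h-1\|_p\le2y=K\sqrt p\,\|h\|$ and $\|\Lambda_h-1-zZ\|_p\le2y^2$.

Take $s(h)=\mu'(\ell_a(\theta))\,\ell_a(h)\,Z/\sigma$. Taylor's theorem gives $\|zZ-s(h)\|_p\le\sqrt p\,\|h\|^2/(2\sigma)\le y^2$. The total remainder is at most $3y^2\le K^2p\|h\|^2$.

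**(b)** The softmax model is defined on the whole normed space. For a fixed outcome, let $\psi(z)$ be the log-likelihood ratio of $\theta+zh$ against $\theta$. Each draw contributes a centered logit of $h$ to $\psi'$, and minus its variance to $\psi''$. Thus $|\psi'|\le2D\|h\|$ and $|\psi''|\le D\|h\|^2$.

If $K\sqrt p\,\|h\|\le1$, then $e^{\psi}\le e^{1/2}\le2$ on $[0,1]$. Take $s(h)=\psi'(0)$, which is linear in $h$. Taylor's theorem for $e^\psi$ gives, pointwise,

$$
|\Lambda_h-1|\le4D\|h\|,\qquad|\Lambda_h-1-s(h)|\le(4D^2+D)\|h\|^2\le K^2\|h\|^2 .
$$

Finally, the derivative of $f_{\theta+zh}(a)$ in $z$ is the expectation of the reward times $\psi'(z)$. So the mean is $2D$-Lipschitz. ∎

### A.3 Proof of Theorem 3.5

If $n\ge T$, take $\vartheta=\theta$. Otherwise use Algorithm 1, and note that $m\le2T/n$. We write $\bar{\mathbb E}$ for the finite average over its random choices, with the history held fixed.

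**Step 1: the path.** Every block except the last ends for one of two reasons. Either it has $m$ rounds, or its internal length plus the step into the next block exceeds $r$. Each reason occurs fewer than $n$ times. So there are at most $2n$ blocks, and $\vartheta$ has at most $4n$ segments.

In a block starting at $t_0$, both $\vartheta_t$ and $\theta_t$ lie within $r\le\rho$ of $\theta_{t_0}$. Hence $\vartheta_t\in\Theta$, and $h_t:=\vartheta_t-\theta_t$ has norm at most $2r$. This proves (a). Moreover,

$$
\bar{\mathbb E}\,\vartheta_t=\theta_{t_0}+\sum_{i=t_0}^{t-1}d_i=\theta_t,\qquad\text{so}\qquad\bar{\mathbb E}\,h_t=0. \tag{1}
$$

**Step 2: constants.** Let $p=2\log_2T$, $\beta=2K\sqrt p\,r$ and $u=3pm\beta^2$. Then $u\le24p^2K^2V^2T/n^3$. Since $n\ge9pM$,

$$
2p\cdot\frac{3n}{H}\cdot u^2\le\frac{3456\,p^5M^5}{n^5}\le\frac{3456}{9^5}<\frac1{16}. \tag{2}
$$

As $n\ge H$, this gives $u\le1$. Hence $pm\beta^2\le1$ and $\beta\le1$.

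**Step 3: the likelihood ratio.** Let

$$
\Lambda_t=\frac{dP_{\vartheta_t,A_t}}{dP_{\theta_t,A_t}}(Y_t).
$$

The policy's action probabilities are the same functions of the history in both environments, so they cancel. The blocks are randomized independently, so

$$
\frac{d\mathbb Q}{d\mathbb P}=\bar{\mathbb E}\prod_{t=1}^T\Lambda_t=\prod_{\text{blocks }I}(1+U_I),\qquad U_I:=\bar{\mathbb E}\prod_{t\in I}\Lambda_t-1 .
$$

For each fixed $\vartheta$, the variable $\Lambda_t$ has mean one under $\mathbb P$, given the past and $A_t$. Therefore the $U_I$ are martingale differences, block by block.

Conditionally on the past and $A_t$, Property 3.1 gives

$$
\|\Lambda_t-1\|_p\le\beta,\qquad\|\bar{\mathbb E}\Lambda_t-1\|_p\le\beta^2 . \tag{3}
$$

For the second bound, (1) and linearity give $\bar{\mathbb E}\,s(h_t)=0$. Thus $\bar{\mathbb E}\Lambda_t-1=\bar{\mathbb E}[\Lambda_t-1-s(h_t)]$, and Minkowski's inequality applies.

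**Step 4: one block.** Condition on the history before block $I$. Let $L_{t-1}$ be the product of the $\Lambda_i$ over $i\in I$ with $i<t$. Telescoping gives

$$
U_I=\sum_{t\in I}(\bar{\mathbb E}\Lambda_t-1)+\bar{\mathbb E}\sum_{t\in I}(L_{t-1}-1)(\Lambda_t-1).
$$

The first sum consists of martingale differences. By (I1) and (3), its norm is at most $\sqrt{pm}\,\beta^2$.

For fixed $\vartheta$, Lemma A.1 gives $\|L_{t-1}-1\|_p\le\sqrt{2pm}\,\beta$. The terms of the second sum are then martingale differences of norm at most $\sqrt{2pm}\,\beta^2$. By (I1), that sum has norm at most $\sqrt2\,pm\beta^2$. Averaging over $\vartheta$ preserves this bound. Hence the conditional $L^p$ norm of $U_I$ is at most $u$.

**Step 5: all blocks.** Split the blocks into at most $H$ consecutive groups, each with at most $\lceil2n/H\rceil\le3n/H$ blocks. Let $G$ be the product of $1+U_I$ over one group. Lemma A.1 and (2) give $\|G-1\|_p\le1/4$. By Markov's inequality, $\mathbb P(G<1/2)\le2^{-p}=T^{-2}$. A union bound gives

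$$
\mathbb P\big(d\mathbb Q/d\mathbb P<2^{-H}\big)\le H/T^2 .
$$

Outside this event, $Z\le2^HZ\,d\mathbb Q/d\mathbb P$. Taking expectations proves the inequality in (b). If $H=1$, there is one group, and the total variation distance is $\frac12\|G-1\|_1\le\frac18$. ∎

### A.4 Proof of Theorem 3.7

Write $\mathrm{Reg}_\theta$ and $\mathrm{Reg}_\vartheta$ for the regret of the same action sequence, measured on the two paths. Since $n\ge H$ and $n\ge M$, we have $n^6\ge HM^5=K^4V^4T^2$. Equivalently, $KVT/n\le\sqrt{nT}$. The Lipschitz bound and Theorem 3.5(a) then give

$$
\mathrm{Reg}_\theta\le\mathrm{Reg}_\vartheta+4KVT/n\le\mathrm{Reg}_\vartheta+4\sqrt{nT}. \tag{4}
$$

Each realization of $\vartheta$ is a fixed path in $\Theta$ with at most $4n$ segments, so the PS guarantee applies to it.

**(a)** By (4), $\mathbb E_{\mathbb Q}[\mathrm{Reg}_\theta]\le\Phi+4\sqrt{nT}$. Apply Theorem 3.5(b) with $Z=\mathrm{Reg}_\theta/T$ and $H=1$. For a $C$-adaptive policy, substitute $\Phi=2C\sqrt{nT}$ and Definition 3.4.

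**(b)** Since $4n+H\le5n$, (4) shows that the event $\{\mathrm{Reg}_\theta>(3C+4)\sqrt{nT}\}$ has $\mathbb Q$-probability at most $\delta$. Apply Theorem 3.5(b) to its indicator. ∎

### A.5 Proof of Theorem 3.9

**A good event.** Fix any path, and condition on the run of $\pi$ in line 1 of Algorithm 2. This determines all probe actions and all usable windows, and it reveals nothing about the probe noise. For each $m$, the $W_j$ are then independent $\mathcal N(w_j,1)$ variables with fixed means $w_j$. Put $\lambda=\sum_jw_j^2$.

Let $\mathcal E$ be the event that, for every $m$, the inequalities in (I3) hold and both sign patterns satisfy $|\sum_je_j(W_j-w_j)|\le\sqrt{2Jx}$. A union bound gives

$$
\mathbb P(\mathcal E^c)\le(T/24)\cdot6e^{-3H}\le4^{-H}.
$$

The number $k$ of usable windows is at most $J$, so $2\sqrt{(k+2\lambda)x}\le2\sqrt{Jx}+\lambda/2+4x$. Therefore, on $\mathcal E$,

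$$
\sum_je_jw_j-2\sqrt{2Jx}\le a\le\sum_j|w_j|,\qquad\lambda\le b\le3\lambda+8\sqrt{Jx}+20x. \tag{5}
$$

**(a)** Suppose the path has at most $N\le T$ segments. A window containing no change has $w_j=0$, so fewer than $N$ of the $w_j$ are nonzero. By Cauchy–Schwarz and (5), $a^2\le N\lambda\le Nb$. Hence $\hat N\le N$ on $\mathcal E$.

Let $\mathrm{Reg}^\circ$ be the regret that $\pi$ would incur on its own rounds if the final exploration never interrupted it. Those rounds are fixed in advance, so $\pi$ faces a fixed path with at most $N$ segments. We may extend this path to length $T$ by repeating its last value. Regret is nondecreasing in time, so the guarantee of $\pi$ bounds $\mathrm{Reg}^\circ$.

Each probe has the same regret as the preceding round, except at fewer than $N$ change-points. On $\mathcal E$, therefore,

$$
\mathrm{Reg}(\pi')\le2\,\mathrm{Reg}^\circ+N+C\sqrt{NT}\le2\,\mathrm{Reg}^\circ+2C\sqrt{NT}.
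$$

This proves the high-probability claim. The claim in expectation follows because $T\,4^{-H}\le1$.

**(b)** Take $m=\lceil3T/M\rceil\le4T/M$. Then $T/(24m)\ge M/96\ge1$, so

$$
J\ge\frac{T}{48m}\ge\frac{M}{192}\ge2^{14}x. \tag{6}
$$

Give arm 2 the constant mean $1/4$. Start arm 1 at $1/2$. After each round $t$ with $12m(j-1)<t\le12mj$, change its mean by $e_jV/T$.

If $V\le1/4$, we may use $e_j\equiv1$, which gives a linear path. In general, use $e_j=(-1)^{j-1}$. The mean then rises above $1/2$ by at most $12mV/T\le48V/M$. This is at most $1/4$, because

$$
(V/M)^4=\frac{HM}{K^4T^2}\le(M/T)^2\le c_0^{-2}.
$$

In both cases arm 1 stays in $[1/2,3/4]$. So the margin is $1/4$, and each play of arm 2 costs at least $1/4$.

*Case 1: fewer than half of the windows are usable.* Each unusable window contains more than $m$ plays of arm 2. The regret is at least $mJ/8\ge T/384$.

*Case 2: at least half are usable, and $\mathcal E$ holds.* Probes in the first and last thirds of a window are between $4m$ and $12m$ rounds apart. Hence

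$$
\omega\le e_jw_j\le3\omega,\qquad\text{where}\quad\omega:=\frac{4mV}{\sigma T}\sqrt{\frac m2}.
$$

We have $\omega^2=2K^2m^3V^2/T^2$. By (6) and the choice of $m$,

$$
J\omega^4\ge\frac{H}{12}\Big(\frac{mM}{T}\Big)^5\ge x,\qquad\text{and so}\qquad J\omega^2\ge\sqrt{Jx}\ge128x .
$$

Also $\sum_je_jw_j\ge J\omega/2$ and $\lambda\le9J\omega^2$. Substituting into (5) gives $a\ge J\omega/4$ and $b\le55J\omega^2$. Thus

$$
\hat N\ge\frac{J}{880}\ge\max\Big\{1,\;\frac{M}{192\cdot880}\Big\}.
$$

At least half of the final exploration rounds use arm 2. The regret is therefore at least $c\min\{T,C\sqrt{MT}\}$. Since $\sqrt{MT}=H^{-1/10}(KV)^{2/5}T^{7/10}$, the claim follows. ∎

### A.6 Proof of Corollary 3.10

The upper bound is Theorem 3.7(a).

For two arms with rewards in $[0,1]$, AdSwitch has expected regret $\mathcal O(\sqrt{NT\log T})$ on every path with $N$ segments, without knowing $N$ (Auer et al., 2019). Feed it the rewards $\mathbf 1\{Y_t>1/2\}$. Their mean is an increasing function of the Gaussian mean, with slope at least $1/3$ on $[0,1]$. The Gaussian regret is thus at most three times the Bernoulli regret, and the resulting policy is $\mathcal O(\sqrt{\log T})$-adaptive.

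Apply Theorem 3.9 to this policy with $H=\lceil\log_2T\rceil$. For large $T$, the condition $c_0H\le M\le T/c_0$ holds because $0<(4\gamma+2)/5<1$. ∎

### A.7 Proof of Proposition 3.11

**(a)** We may assume $V>0$. Let $p=2\log_2T$ and $n=\lceil6pKV\sqrt T\rceil$. Cut the horizon into maximal blocks of internal path length at most $V/n$. There are at most $n$ of them. Let $\vartheta_t$ be the value of $\theta$ at the start of the block containing $t$, which lies in $\Theta$.

Each $\Lambda_t-1$ has conditional $L^p$ norm at most $K\sqrt p\,V/n\le1/(6\sqrt{pT})$. Lemma A.1 gives $\|d\mathbb Q/d\mathbb P-1\|_p\le1/4$. Step 5 of Section A.3 and the argument of Section A.4 then yield

$$
R_T\le2C\sqrt{nT}+4KVT/n+1 .
$$

Since $KVT/n\le\sqrt T$, this is the stated bound.

**(b)** Run Algorithm 2 with $H=\lceil\log_2T\rceil$, but let $\hat N$ be the largest value of $a/(\Delta\sqrt{m/2})$. On this parameter set, $|w_j|\le\Delta\sqrt{m/2}$. So (5) again gives $\hat N\le N$ on $\mathcal E$, and the proof of Theorem 3.9(a) shows that the policy is $5C$-adaptive.

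Use the alternating path of Section A.5 with $m=\lfloor\Delta T/(12V)\rfloor$. The range of $V$ ensures that $1\le m\le T/24$ and $\Delta/24\le mV/T\le\Delta/12$. Hence the path stays in $\Theta$, and $J\ge T/(48m)$. Case 1 is unchanged. In Case 2,

$$
J\omega^2\ge\frac T6\Big(\frac{mV}{T}\Big)^2\ge\frac{T\Delta^2}{3456}\ge128x ,
$$

so $a\ge J\omega/4$. It follows that

$$
\hat N\ge\frac{JmV}{\Delta T}\ge\frac{V}{48\Delta}.
$$

On $\mathcal E$, the regret is therefore at least $c\min\{T,C\sqrt{VT/\Delta}\}$. Substituting $\Delta$ and using $\mathbb P(\mathcal E)\ge3/4$ completes the proof. ∎
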